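# How Wide Must a Network Be to Resist Noisy Labels? Tight Thresholds for Two Simple Regularization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li and Yu (2020) showed that penalizing the distance to initialization (RDI) and giving each example an auxiliary variable (AUX) produce the same trajectory and generalize from noisy labels. They assume that the network is wide enough to be replaced by its linearization. We determine the width that is needed for two-layer ReLU networks trained by gradient flow. With $n$ examples and regularization parameter $\lambda=n^\alpha$, $0<\alpha<1/4$, it is $\Theta(n/\lambda^4)$ for RDI and $\Theta(n/(\lambda^4\log^2 n))$ for AUX. The upper bounds hold in every dimension, for every distribution whose clean labels have bounded kernel complexity. The lower bounds come from one example, on which we locate both thresholds with their leading constants. Between the thresholds RDI has constant test error, while AUX generalizes even when its weights grow by a power of $n$.

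## 1 Introduction

A network with enough parameters will fit mislabeled examples unless something stops it. Hu, Li and Yu (2020) analyzed two ways of stopping it, RDI and AUX. For a linearized network, they proved that both compute ridge regression with the neural tangent kernel (NTK). They bounded the clean test error by roughly $\lambda B/\sqrt n+1/\lambda$, where $B$ is the kernel complexity of the clean labels.

The width does not appear in this bound, because it is assumed to be large enough. Their experiments suggest that this assumption hides something. The two methods did not always agree, and AUX worked well on a network that was probably outside the NTK regime. They left the second observation as an open problem.

This paper determines how far the width assumption can be weakened for two-layer ReLU networks. At width $m$, the answer depends on
$$\kappa=\frac1{\lambda^2}\sqrt{\frac n{2m}}.$$

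1. *Upper bounds.* Up to an approximation term that does not involve $n$, the bound of Hu et al. holds for RDI when $\kappa$ is below a constant. For AUX it holds for every $\kappa$, multiplied by $e^{O(\kappa)}$.
2. *Lower bounds.* On an explicit distribution, the test error of RDI jumps from $n^{-\Omega(1)}$ to a constant at $\kappa=1$. That of AUX jumps at $\kappa=\log\lambda$.

The two methods therefore need different widths. Label noise creates unstable directions in parameter space. RDI responds to them through a resolvent, which has a pole, whereas AUX responds through an exponential, which has none. The two responses agree to first order, so linearization cannot tell them apart.

## 2 Related Work

The NTK is due to Jacot et al. (2018), and the complexity measure $B$ to Arora et al. (2019). Regularization strength $\lambda$ corresponds to training on the averaged loss for time $T=n/\lambda^2$. Sharpening Chizat et al. (2019), Boix-Adserà and Littwin (2023) found the output scale needed to linearize a general smooth model up to time $T$. In terms of width, their condition corresponds to $m\gtrsim T^2$. Our thresholds concern generalization, and equal $T^2/n$ and $T^2/(n\log^2n)$.

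Sufficient widths for learning from noisy labels were given by Li et al. (2020), T. Hu et al. (2021), Kuzborskij and Szepesvári (2021) and Taheri et al. (2024), among others. The stability analyses of Richards and Kuzborskij (2021) and Lei et al. (2022) need widths superlinear in $T$. For smooth activations, Nguyen and Mücke (2024) obtain minimax rates at widths that can be sublinear in $n$, under source and capacity conditions. We know of no earlier matching lower bound on the width, and no proof that RDI and AUX need different widths.

Several of our tools have precedents. Tracking the distance to a comparator near initialization follows Ji and Telgarsky (2020). Geometric averaging of iterates was linked to ridge regression by Neu and Rosasco (2018). Initialization-dependent complexity bounds appear in Neyshabur et al. (2019) and Magen and Shamir (2023); we need a version without logarithmic losses. Exponential growth of neurons under a nearly constant residual is familiar from small initialization (Saxe et al., 2014; Maennel et al., 2018). Here label noise produces that growth at the standard NTK scale.

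## 3 Preliminaries

**Notation.** Vector norms are Euclidean, logarithms are natural, and $\sigma(z)=\max(z,0)$. Constants $C,c>0$ may change from line to line.

### 3.1 Setting: Noisy Labels and a Network of Finite Width

Let $(x_i,y_i,\tilde y_i)$, $i\le n$, be i.i.d., with $x_i\in\mathbb R^d$, $\|x_i\|=1$, $y_i,\tilde y_i\in[-1,1]$ and $\mathbb E[\tilde y_i\mid x_i,y_i]=y_i$. The learner sees only $(x_i,\tilde y_i)$. The clean risk is
$$\mathcal R(f)=\mathbb E\min\{|f(x)-y|,1\}.$$
This is the largest of the losses allowed by Hu et al. If binary labels are flipped with probability $p<1/2$, take $y$ to be $1-2p$ times the true label. The classification error is then at most $\mathcal R(f)/(1-2p)$.

The network has even width $m$, and both layers are trained:
$$f(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle).$$
We initialize it with the difference trick of Hu et al. Each neuron $j\le m/2$ has a twin $j'=j+m/2$. Independently across pairs,
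$$w_j^0=w_{j'}^0\sim N(0,I),\qquad a_j^0=1,\quad a_{j'}^0=-1.$$
Thus $f(\theta^0,\cdot)=0$. We write $u_j=w_j-w_j^0$. The vector of outputs on the training inputs is $\mathbf f\in\mathbb R^n$, and its Jacobian is $J$.

### 3.2 Recap of the Kernel Guarantee

Let $K=\mathbb E_{\theta^0}[J(\theta^0)J(\theta^0)^\top]$ be the infinite-width NTK matrix. If $K$ is singular, we read $\mathbf y^\top K^{-1}\mathbf y\le B^2$ as $\mathbf y\mathbf y^\top\preceq B^2K$. Under this condition, Theorem 5.1 of Hu et al. says that kernel ridge regression with ridge $\lambda^2\ge1$ satisfies
$$\mathcal R=O\Big(\frac{\lambda B}{\sqrt n}+\frac1\lambda+\sqrt{\frac{\log(n/\delta)}n}\Big)\tag{1}$$
with probability $1-\delta$. They suggest taking $\lambda$ to be a small power of $n$.

## 4 Regularization Methods without Linearization

The two objectives are
$$L^{\rm RDI}=\tfrac12\|\tilde{\mathbf y}-\mathbf f\|^2+\tfrac{\lambda^2}2\|\theta-\theta^0\|^2,\qquad L^{\rm AUX}=\tfrac12\|\tilde{\mathbf y}-\mathbf f-\lambda b\|^2.$$
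Their gradient flows start from $\theta^0$ and $b=0$:

- **RDI:** $\dot\theta=J^\top r-\lambda^2(\theta-\theta^0)$, where $r=\tilde{\mathbf y}-\mathbf f$.
- **AUX:** $\dot\theta=J^\top r$ and $\dot b=\lambda r$, where $r=\tilde{\mathbf y}-\mathbf f-\lambda b$.

A solution is a locally Lipschitz curve satisfying these equations for almost every $t$. The value $\sigma'(0)\in[0,1]$ may depend on the time, the neuron and the input vector. Solutions exist by the standard theory of differential inclusions, and our results hold for all of them. The chain rule $\dot{\mathbf f}=J\dot\theta$ is valid, because a Lipschitz function has derivative zero almost everywhere on its zero set. A statement about the *trained network* is meant to hold for all sufficiently large $t$.

**Lemma 4.1.** *Along the AUX flow, $s(t)=e^{\lambda^2t}r(t)$ satisfies*
$$\frac d{dt}\|s\|^2=-2e^{2\lambda^2t}\|\dot\theta\|^2,\tag{2}$$
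$$\tilde{\mathbf y}-\mathbf f(t)=e^{-\lambda^2t}s(t)+\lambda^2\int_0^te^{-\lambda^2t'}s(t')\,dt',\tag{3}$$
*and $\int_t^\infty\|\dot\theta\|\le e^{-\lambda^2t}\sqrt n/(2\lambda)$. Along either flow,*
$$\|r\|\le\sqrt n,\qquad\|\tilde{\mathbf y}-\mathbf f\|\le\|\tilde{\mathbf y}\|,\qquad\|\theta-\theta^0\|\le\sqrt n/\lambda.\tag{4}$$

*Proof.* For AUX we have $\dot s=-JJ^\top s$, which gives (2). Equation (3) restates $\tilde{\mathbf y}-\mathbf f=r+\lambda b$. By (2), $\int_0^\infty e^{2\lambda^2t}\|\dot\theta\|^2\le n/2$, and Cauchy–Schwarz bounds the path length. The weights in (3) sum to one, so (4) follows. For RDI, (4) holds because $\frac d{dt}L^{\rm RDI}=-\|\dot\theta\|^2$. ∎

## 5 Generalization Guarantee at Finite Width

The full proof for this section is in Appendix A.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\lambda>0$ and $B\ge1$, and suppose that $\mathbf y^\top K^{-1}\mathbf y\le B^2$ with probability at least $1-\delta/2$. Put*
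$$\eta=\frac{\lambda B}{\sqrt n}+\frac1\lambda+\frac{B^{2/3}}{m^{1/12}}.$$
*Then with probability at least $1-\delta$:*

*(i) if $\kappa\le1/C$, the network trained by RDI has $\mathcal R\le C\eta$;*

*(ii) for any $\kappa$, the network trained by AUX has $\mathcal R\le Ce^{C\kappa}\eta$.*

*Proof sketch.* Both flows bring the loss close to the noise level while they are still near $\theta^0$. At a large distance $\rho$, fitting noise can lower the loss by a further $O((1+\kappa)\lambda^2\rho^2)$. For small $\kappa$, the RDI penalty outweighs this gain. AUX has no penalty, but the gain limits the energy available for moving. Each doubling of $\rho$ then takes effective time $\Omega(1/((1+\kappa)\lambda^2))$, and AUX has only $O(1/\lambda^2)$ effective time in total.

**Remark 5.1.** For bounded $B$ and $\lambda=n^\alpha$ with $\alpha\le1/16$, the last term of $\eta$ is $O(1/\lambda)$ once $m\ge n/\lambda^4$. Both methods then achieve the full rate (1) at width $O(n/\lambda^4)$. We do not claim that the exponent $1/12$ is optimal.

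## 6 Lower Bounds on the Width

Let $d=n$, and let $x$ be uniform on the basis vectors $e_1,\dots,e_n$. Let $\tilde y\in\{\pm1\}$ be independent of $x$, with mean $h\ge0$. The clean target is the constant $y=h$. Since $K\succeq\frac1{2\pi}\mathbf 1\mathbf 1^\top$, its complexity is bounded, and (1) predicts risk $O(1/\lambda)$.

Fix $\alpha\in(0,1/4)$ and $\gamma\in(0,1/2)$. Let $\lambda=n^\alpha$, and let $m=m(n)$ be any even widths with $\kappa\ge\gamma$. Define
$$\kappa^*=1\ \text{ for RDI},\qquad\kappa^*=\log\lambda\ \text{ for AUX}.$$
The two theorems below are proved in Appendix B.

**Theorem 6.1 (Additive noise).** *Let $h=0$. There is $c=c(\alpha,\gamma)>0$ such that, for either method, the trained network satisfies the following with probability tending to one.*

*(i) If $\kappa\le(1-\gamma)\kappa^*$, then $\mathcal R\le n^{-c}$ and $\|a-Aa^0\|=o(A\|a^0\|)$, where*
$$A=\frac1{1-\kappa^2}\ \text{ for RDI},\qquad A=\cosh\kappa\ \text{ for AUX}.$$

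*(ii) If $\kappa\ge(1+\gamma)\kappa^*$, then $\mathcal R\ge c$.*

*Proof sketch.* Until the network fits a constant fraction of the noise, its residual stays nearly parallel to $\tilde{\mathbf y}$. Subtracting the equations of twin neurons then gives a nearly linear system, governed by a symmetric operator $M$ with eigenvalues $0,\pm1$. RDI heads for $(I-\kappa M)^{-1}Z^0$, which is unstable when $\kappa>1$. AUX heads for $e^{\kappa M}Z^0$. The noise gets fitted when the neurons have grown by a factor of order $\lambda\sqrt\kappa$.

**Remark 6.1.** The critical widths are $n/(2\lambda^4)$ and $n/(2\lambda^4\log^2\lambda)$. The two values of $A$ differ for every fixed $\kappa\in(0,1)$, so the equivalence of RDI and AUX fails before either method overfits. At $\kappa=\frac12\log\lambda$, RDI has constant risk. AUX still generalizes there, although its output weights grow by a factor of about $\sqrt\lambda/2$, far outside the NTK regime.

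**Theorem 6.2 (Binary classification).** *There is $p_0=p_0(\gamma)<1/2$ with the following property. Give every input the true label $+1$, and flip labels with a fixed probability $p\in[p_0,1/2)$. If $m\to\infty$ and $\kappa\ge(1+\gamma)\kappa^*$, then with probability tending to one the trained network has classification error at least $c(\gamma)>0$.*

**Corollary 6.3 (Worst-case width).** *Fix $\alpha\in(0,1/4)$, $B\ge1$ and $\delta\in(0,1)$. Let $\lambda=n^\alpha$ and*
$$m^*=\frac n{\lambda^4}\ \text{ for RDI},\qquad m^*=\frac n{\lambda^4\log^2n}\ \text{ for AUX}.$$
*There are $C,c>0$ such that the following hold for large $n$, with probability at least $1-\delta$. If $m\ge Cm^*$, then $\mathcal R\le n^{-c}$ for any given distribution covered by Theorem 5.1. If $m\le cm^*$, then $\mathcal R\ge c$ for one such distribution.*

*Proof.* If $m\ge Cm^*$, then $\eta\le n^{-c'}$ for some $c'=c'(\alpha)>0$. Taking $C$ large makes $\kappa$ a small constant for RDI, or a small multiple of $\log n$ for AUX, and Theorem 5.1 gives the first claim. The second claim is Theorem 6.1(ii). ∎

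**Remark 6.2.** The statements about AUX in Theorem 5.1, Theorem 6.1 and Corollary 6.3 also hold for unregularized gradient flow stopped at time $1/\lambda^2$; see Appendix C.

## 7 Conclusion

The guarantee of Hu et al. survives at widths sublinear in the sample size, down to thresholds that cannot be lowered by more than a constant factor. Near these thresholds AUX behaves like early stopping, and it tolerates narrower networks than RDI. Our results concern two layers, gradient flow and a given $\lambda$, and the classification example uses a flip rate near $1/2$. Deeper networks, stochastic gradients and small flip rates remain open.

## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. TMLR, 2023.
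- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- T. Hu, W. Wang, C. Lin, G. Cheng. Regularization matters: a nonparametric perspective on overparametrized neural network. AISTATS, 2021.
- W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- I. Kuzborskij, C. Szepesvári. Nonparametric regression with shallow overparameterized neural networks trained by GD with early stopping. arXiv:2107.05341, 2021.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- Y. Lei, R. Jin, Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. NeurIPS, 2022.
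- M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv, 2018.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- G. Neu, L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. COLT, 2018.
- B. Neyshabur, Z. Li, S. Bhojanapalli, Y. LeCun, N. Srebro. The role of over-parametrization in generalization of neural networks. ICLR, 2019.
- M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. J. Statist. Plann. Inference, 2024.
- D. Richards, I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
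- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- H. Taheri, C. Thrampoulidis, A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Missing Proofs in Section 5

Constants here depend only on $\delta$. Since $\mathcal R\le1$, we may assume $\eta\le1$, so that $B^8\le m$. The quantity $\mathcal E=n\eta^2$ dominates each of $\lambda^2B^2$, $n/\lambda^2$, $\sqrt n$ and $nB^{4/3}m^{-1/6}$. We begin with two lemmas.

**Lemma A.1.** *Fix inputs and clean labels with $\mathbf y^\top K^{-1}\mathbf y\le B^2$. With probability at least $1-\delta/6$, there is $\theta^*$ with $\|\theta^*-\theta^0\|\le B':=CB$ such that*
$$\|J(\theta)(\theta-\theta^*)-(\mathbf f(\theta)-\mathbf y)\|\le C\mathcal E/\sqrt n\quad\text{whenever }\|\theta-\theta^0\|\le3B'.$$

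*Proof.* Write $\mathbf y=Kv$ with $v^\top Kv\le B^2$. Put $J_0=J(\theta^0)$ and $\theta^*=\theta^0+J_0^\top v$. Then $\mathbb E\|\theta^*-\theta^0\|^2\le B^2$.

The vector $J_0J_0^\top v$ is an average of $m/2$ independent copies of $\Psi\Psi^\top v$, each with mean $\mathbf y$. Here $\Psi$ has rows $(\sigma(\langle w,x_i\rangle),\sigma'(\langle w,x_i\rangle)x_i)$ and $w$ is standard Gaussian. We have $\mathbb E\|\Psi\|_F^4\le Cn^2$ and $\mathbb E\|\Psi^\top v\|^2\le B^2$. Split each copy according to whether $\|\Psi\|_F\le m^{1/4}\sqrt n$. A variance bound for the first part and Cauchy–Schwarz for the second give
$$\mathbb E\|J_0(\theta^*-\theta^0)-\mathbf y\|\le CBm^{-1/4}\sqrt n.$$

Let $\iota=(B^2/m)^{1/3}\le1$ and $N_i=\#\{j:|\langle w_j^0,x_i\rangle|\le\iota\}$, so that $\mathbb EN_i\le\iota m$. Within the ball, at most $N_i+9B'^2/\iota^2$ activation derivatives change at $x_i$. Hence the rows of $J$ satisfy
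$$\sup_\theta\|J_i(\theta)-J_{0,i}\|^2\le C(\iota+N_i/m).$$
Integrate this bound along the segment from $\theta^0$ to $\theta$. It follows that both $\mathbf f(\theta)-J_0(\theta-\theta^0)$ and $(J(\theta)-J_0)(\theta-\theta^*)$ have norm at most $CB(n\iota+\sum_iN_i/m)^{1/2}$. Since $B\sqrt\iota=B^{4/3}m^{-1/6}$, Markov's inequality finishes the proof. ∎

**Lemma A.2.** *Fix the inputs. Let $\xi_i\in[-2,2]$ be independent, centered, and independent of $\theta^0$. There are nonnegative random variables $U,U'$, with expectations bounded by an absolute constant, such that for all $\theta$,*
$$|\langle\xi,\mathbf f(\theta)\rangle|\le U\frac n{\lambda^2}+\Big(\frac18+U'\kappa\Big)\lambda^2\|\theta-\theta^0\|^2.$$

*Proof.* For 1-Lipschitz functions $g_i$ with $g_i(0)=0$, let
$$S(\rho)=n^{-1/2}\sup_{\|u\|\le\rho}\Big|\sum_i\xi_ig_i(\langle u,x_i\rangle)\Big|.$$
Symmetrization with contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the bounded differences inequality give, respectively,
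$$\mathbb ES(\rho)\le8\rho,\qquad\mathbb E(S(\rho)-\mathbb ES(\rho))^4\le C\Big(\frac1n\sum_i\min\{\rho,\|g_i\|_\infty\}^2\Big)^2.\tag{5}$$
Put $z_{ji}=\langle w_j^0,x_i\rangle$ and $\psi_j(u)=n^{-1/2}\sum_i\xi_i[\sigma(z_{ji}+\langle u,x_i\rangle)-\sigma(z_{ji})]$. We bound $\psi_j$ in two ways.

First fix $\rho_0>0$, and let $S_j(\rho)=\sup_{\|u\|\le\rho}|\psi_j(u)|$. By (5), $\mathbb ES_j(\rho)^4\le C\rho^4$. Since $(x-t)_+\le x^4/t^3$,
$$\mathbb E\big(S_j(2^l\rho_0)-4^{l-1}\rho_0\big)_+\le C4^{-l}\rho_0.$$
Sum over the shells $2^{l-1}\rho_0<\|u\|\le2^l\rho_0$, $l\ge1$, and add $S_j(\rho_0)$. This gives, for all $u$,
$$|\psi_j(u)|\le\|u\|^2/\rho_0+\rho_0U_j,\qquad\mathbb EU_j\le C.\tag{6}$$

Second, the function $t\mapsto\sigma(z_{ji}+t)-\sigma(z_{ji})-\sigma(t)$ is 1-Lipschitz and bounded by $|z_{ji}|$. For the corresponding supremum $S_j'$, (5) gives $\mathbb E(S_j'(2^l)-9\cdot2^l)_+^2\le C4^{-l}$ for $l\ge0$. The remaining term $\sigma(t)$ is homogeneous and the same for all neurons. Therefore, for all $u$,
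$$|\psi_j(u)|\le V_0\|u\|+V_j,\qquad\mathbb EV_0\le C,\quad\mathbb EV_j^2\le C,\tag{7}$$
where $V_0$ does not depend on $j$.

Let $\ell_j=n^{-1/2}\sum_i\xi_i\sigma(z_{ji})$, so that $\mathbb E\ell_j^2\le C$ and $\sum_ja_j^0\ell_j=0$. Then
$$\langle\xi,\mathbf f\rangle=\sqrt{\frac nm}\sum_ja_j^0\psi_j(u_j)+\sqrt{\frac nm}\sum_j(a_j-a_j^0)(\ell_j+\psi_j(u_j)).$$
Write $\rho=\|\theta-\theta^0\|$. By (6) with $\rho_0=16\sqrt{n/m}/\lambda^2$, the first term has absolute value at most $\lambda^2\rho^2/16+16(n/\lambda^2)\frac1m\sum_jU_j$. By (7), the second has absolute value at most
$$\rho\sqrt{n\bar V}+\sqrt2V_0\kappa\lambda^2\rho^2,\qquad\bar V=\frac1m\sum_j(|\ell_j|+V_j)^2.$$
Finally, $\rho\sqrt{n\bar V}\le\lambda^2\rho^2/16+4n\bar V/\lambda^2$. ∎

**Proof of Theorem 5.1.** Let $\xi=\tilde{\mathbf y}-\mathbf y$. We have $\mathbb E|\langle\xi,\mathbf y\rangle|\le\sqrt n$. By Lemma A.2 and Markov's inequality, with probability at least $1-\delta/6$, for all $\rho$,
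$$\sup_{\|\theta-\theta^0\|\le\rho}|\langle\xi,\mathbf f(\theta)-\mathbf y\rangle|\le\Gamma(\rho):=C\mathcal E+(\tfrac18+C\kappa)\lambda^2\rho^2.\tag{8}$$
Work on this event and that of Lemma A.1. Since $\kappa\lambda^2B^2\le\sqrt n$, we have $\Gamma(3B')\le C\mathcal E$. We will show that the trained network satisfies
$$\|\mathbf f-\mathbf y\|^2+\lambda^2\|\theta-\theta^0\|^2\le Ce^{C\kappa}\mathcal E.\tag{9}$$

*RDI.* While $\|\theta-\theta^*\|\le2B'$, Lemma A.1 and (4) give
$$\frac12\frac d{dt}\|\theta-\theta^*\|^2\le\langle r,\xi-r\rangle-\lambda^2\langle\theta-\theta^0,\theta-\theta^*\rangle+C\mathcal E\le\frac12\|\xi\|^2+C_1\mathcal E-L^{\rm RDI}.$$
If $L^{\rm RDI}$ always exceeded $\frac12\|\xi\|^2+2C_1\mathcal E$, the squared distance would decrease at a fixed rate forever. So the objective eventually stays below that level. Expanding it and using (8) gives
$$\tfrac12\|\mathbf f-\mathbf y\|^2+(\tfrac38-C\kappa)\lambda^2\|\theta-\theta^0\|^2\le C\mathcal E.$$
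This proves (9) for small $\kappa$.

*AUX: fitting the signal.* Define
$$G=s-\xi,\qquad H(t)=\int_0^te^{-\lambda^2t'}G(t')\,dt',\qquad\rho(t)=\max_{t'\le t}\|\theta(t')-\theta^0\|.$$
Then $r=e^{-\lambda^2t}\xi+\dot H$, and (3) reads $\mathbf y-\mathbf f=\dot H+\lambda^2H$. Solving for $G$ gives
$$G(t)=e^{\lambda^2t}(\mathbf y-\mathbf f(t))-\lambda^2\int_0^te^{\lambda^2t'}(\mathbf y-\mathbf f(t'))\,dt'.$$
Hence, by (8),
$$|\langle\xi,G(t)\rangle|\le2e^{\lambda^2t}\Gamma(\rho(t)).\tag{10}$$
Let $V=\frac12\|\theta-\theta^*\|^2+\frac{\lambda^2}2\|H\|^2$. While $\rho(t)\le3B'$, Lemma A.1 gives
$$\dot V\le-\|\dot H\|^2+e^{-\lambda^2t}\langle\xi,\mathbf f-\mathbf y\rangle+C\mathcal E\le-\|\dot H\|^2+C_2\mathcal E,$$
with $C_2\ge1$. Put $t_1=B^2/(C_2\mathcal E)\le\lambda^{-2}$. Up to time $t_1$ we have $V\le\frac32B'^2$, so the trajectory stays strictly inside the ball and $\int_0^{t_1}\|G\|^2\le CB^2$.

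By (2), the function
$$Q=\|s\|^2-\|\xi\|^2=\|G\|^2+2\langle\xi,G\rangle$$
is nonincreasing. Averaging it over $[0,\min\{t,t_1\}]$ and using (10) gives
$$Q(t)\le CB^2/t+C\mathcal E\qquad(t>0).\tag{11}$$

*AUX: counting doublings.* For $t\ge t_1$, equations (2), (10) and (11) give
$$\int_{t_1}^te^{2\lambda^2t'}\|\dot\theta\|^2dt'=\tfrac12(Q(t_1)-Q(t))\le Ce^{\lambda^2t}\Gamma(\rho(t)).$$
Integrating by parts against $e^{-3\lambda^2t'/2}$ yields
$$\int_{t_1}^te^{\lambda^2t'/2}\|\dot\theta\|^2dt'\le C\Gamma(\rho(t)).$$
Suppose that $\rho(t)$ grows from $\varrho$ to $2\varrho$ during an interval $I$, where $\varrho\ge\max\{3B',\sqrt{\mathcal E}/\lambda\}$. By Cauchy–Schwarz,
$$\varrho^2\le C\Gamma(2\varrho)\int_Ie^{-\lambda^2t/2}dt\le C(1+\kappa)\lambda^2\varrho^2\int_Ie^{-\lambda^2t/2}dt.$$
Since $\int_0^\infty e^{-\lambda^2t/2}dt=2/\lambda^2$, there are at most $C(1+\kappa)$ successive doublings. So $\lambda^2\rho(\infty)^2$ and $\Gamma(\rho(\infty))$ are both at most $Ce^{C\kappa}\mathcal E$.

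Now (10) and (11) give $\|G(t)\|\le CB/\sqrt t+Ce^{\lambda^2t/2}\sqrt{\Gamma(\rho(\infty))}$. Substituting this into $\mathbf y-\mathbf f(\infty)=\lambda^2\int_0^\infty e^{-\lambda^2t}G\,dt$ proves (9).

*From the sample to the distribution.* By (9), the empirical clean risk is at most $Ce^{C\kappa}\eta$. Also, $\theta$ lies in a ball around $\theta^0$ of deterministic radius $\bar\rho$, where $\lambda^2\bar\rho^2=Ce^{C\kappa}\mathcal E$. Apply symmetrization, contraction, and Lemma A.2 with Rademacher signs. The expected largest gap between risk and empirical risk on this ball is at most
$$C\big(n^{-1/2}+\lambda^{-2}+(1+\kappa)\lambda^2\bar\rho^2/n\big)\le Ce^{C\kappa}\eta^2.$$
Markov's inequality, with failure probability $\delta/6$, completes the proof. ∎

## B Missing Proofs in Section 6

Here $C$ is absolute, $C_\gamma$ depends only on $\gamma$, and $n$ is large. Put $\beta=\sqrt{n/(2m)}=\kappa\lambda^2$. The assumption $\kappa\ge\gamma$ gives $m\le C_\gamma n^{1-4\alpha}$.

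We identify a function on $\{e_1,\dots,e_n\}$ with its vector of values. Let $n_k$ be the number of samples at $e_k$, let $\Lambda=\operatorname{diag}(n_k)$, and write $\|g\|_S^2=\sum_kn_kg_k^2$. Let $Y_k$ and $R_k$ be the sums of $\tilde y_i$ and of $r_i$ over the samples at $e_k$. Let $D_j$ be the diagonal matrix with entries $\mathbb I[w_{jk}^0>0]$.

Writing $j'$ for the twin of $j$, define $q_j=(a_j+a_{j'})/2$ and $\bar a=a-q$. Split the network as $f=\phi+g$, where
$$\phi=\frac1{\sqrt m}\sum_jq_j\sigma(w_j^0),\qquad g=\frac1{\sqrt m}\sum_ja_j\big(\sigma(w_j)-\sigma(w_j^0)\big).$$
With $u_{\cdot k}=(u_{jk})_{j\le m}$, we have
$$|g_k|\le\|a\|\,\|u_{\cdot k}\|/\sqrt m.\tag{12}$$
In particular, $g_k=0$ along the flow whenever $n_k=0$.

### B.1 Reduction to a Linear System

**Lemma B.1.** *The following hold with probability tending to one.*

*(a) $\max_kn_k=o(\log n)$ and $\sum_ke^{6n_k}\le Cn$.*

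*(b) For every $j$, at most $2n\lambda^{-2/3}$ coordinates have $|w_{jk}^0|\le\lambda^{-2/3}$, and $\|D_jY\|^2=\frac n2(1+h^2+O(n^{-1/3}))$.*

*(c) For every $q$ with $q_j=q_{j'}$, we have $\|e^{3\Lambda}\phi\|+\sqrt{n/m}\,\|q\|\le C\|\phi\|_S$.*

*(d) For every such $q$, we have $|\langle Y,\phi\rangle|\le(h+1/\lambda)\sqrt n\,\|\phi\|_S$.*

*Proof.* (a) Use $\Pr[n_k\ge l]\le1/l!$ and a union bound. The counts have bounded exponential moments and are negatively associated. So $\sum_ke^{6n_k}$ has mean and variance $O(n)$.

(b) The first claim is a Chernoff bound. The variable $\|Y\|^2=n+\sum_{i\ne l}\tilde y_i\tilde y_l\,\mathbb I[x_i=x_l]$ has mean $n+h^2(n-1)$ and variance $O(n)$. Given the sample, Hoeffding's inequality and (a) show that $\|D_jY\|^2=\frac12\|Y\|^2+O(n^{2/3})$ for all $j$.

(c) We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns independent positive semidefinite $l\times l$ matrices of norm at most $L$ whose expectations sum to $I$. Their sum has spectrum in $[1/2,3/2]$ except with probability $2le^{-1/(10L)}$.

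Condition on the event that all $|w_{jk}^0|\le\log n$, which has probability $1-o(1)$. The vectors $\psi_k=(\sigma(w_{jk}^0))_{j\le m/2}$ remain i.i.d. and independent of the sample, with second moment $\Sigma\succeq I/4$. Take weights $\tau_k=n_k$ or $\tau_k=e^{6n_k}$. In both cases $\sum_k\tau_k=\Theta(n)$ and $\max_k\tau_k=n^{o(1)}$. After whitening, the Chernoff bound applies with $L=n^{-4\alpha+o(1)}$. So $\sum_k\tau_k\psi_k\psi_k^\top$ lies between constant multiples of $n\Sigma$. Since $\phi_k=\frac2{\sqrt m}\langle\psi_k,(q_j)_{j\le m/2}\rangle$, (c) follows.

(d) On the sample, the functions $\phi$ form a subspace of dimension at most $m/2$ that does not depend on the labels. The projection of $\tilde{\mathbf y}-h\mathbf 1$ onto it has expected squared norm at most $m/2=o(n/\lambda^2)$. Apply Markov's inequality. ∎

We work on these events from now on. To treat both flows together, use the following notation.

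| | $\omega(t)$ | $\mu$ | $\hat f(t)$ |
|---|---|---|---|
| RDI | $1$ | $\lambda^2$ | $f(t)$ |
| AUX | $e^{-\lambda^2t}$ | $0$ | $f(t)-\lambda^2\int_0^te^{-\lambda^2(t-t')}f(t')\,dt'$ |

Define $\hat\phi$ and $\hat g$ in the same way. Then $R=\omega Y-\Lambda\hat f$; for AUX this follows by solving the equation for $b$.

Let $v_j=D_jY/\|D_jY\|$, so that $v_j=v_{j'}$. On pairs $(\bar a,u)$ with $\bar a_{j'}=-\bar a_j$, define
$$M(\bar a,u)=\Big(\big(\tfrac12\langle v_j,u_j-u_{j'}\rangle\big)_j,\ (\bar a_jv_j)_j\Big).$$
The two blocks of $M$ are an isometry and its adjoint. So $M$ is symmetric, with eigenvalues in $\{0,\pm1\}$. Put $Z=(\bar a,u)/\sqrt m$. Its initial value is $Z^0=Z^++Z^-$, where
$$Z^\pm=\frac1{2\sqrt m}\big(a^0,\pm(a_j^0v_j)_j\big),\qquad MZ^\pm=\pm Z^\pm,\qquad\|Z^\pm\|=1/\sqrt2.$$
Finally, define
$$\chi(t)=\max_{t'\le t}\|\Lambda g(t')\|/\sqrt n,\qquad\zeta(t)=h+\lambda^{-1/4}+\sqrt{\chi(t)}.$$

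**Lemma B.2.** *As long as $\chi\le1$,*
$$\|e^{3\Lambda}\phi\|\le C\zeta\sqrt n,\qquad\|q\|\le C\zeta\sqrt m,\tag{13}$$
$$\dot Z=\omega\beta MZ-\mu(Z-Z^0)+E,\qquad\|E\|\le C\zeta\beta(\|Z\|+1).\tag{14}$$

*Proof.* By (4), $\|f\|_S^2\le2\langle Y,f\rangle$. Also $\|g\|_S\le\chi\sqrt n$. So Lemma B.1(d) gives
$$\|f\|_S^2\le2(h+1/\lambda)\sqrt n\,(\|f\|_S+\chi\sqrt n)+2\chi n.$$
Hence $\|f\|_S$ and $\|\phi\|_S$ are at most $C\zeta\sqrt n$, and Lemma B.1(c) gives (13). Since $\zeta$ is nondecreasing, we also get $\|\Lambda\hat f\|\le C\zeta\sqrt n$.

The flow can be written as
$$\dot u_j=\frac{a_j}{\sqrt m}D_j'R-\mu u_j,\qquad\dot a_j=\frac{\langle R,\sigma(w_j^0)\rangle+\langle D_j''R,u_j\rangle}{\sqrt m}-\mu(a_j-a_j^0).$$
Here $D_j'$ and $D_j''$ are diagonal with entries in $[0,1]$, and they agree with $D_j$ wherever $|u_{jk}|<|w_{jk}^0|$. Since $\|u_j\|^2\le n/\lambda^2$, Lemma B.1(b) leaves at most $3n\lambda^{-2/3}$ other coordinates. By Lemma B.1(a), $Y$ has norm at most $\lambda^{-1/4}\sqrt n$ on them. Therefore $D_j'R/\sqrt m$ and $D_j''R/\sqrt m$ are both within $C\zeta\beta$ of $\omega\beta v_j$.

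The term $\langle R,\sigma(w_j^0)\rangle$ is the same for twins, so it cancels from $\dot{\bar a}_j$. Substituting $a=\bar a+q$ and using (13) gives (14). ∎

### B.2 Proof of Theorem 6.1(i)

Run the flow until $\|Z\|=\lambda^{1-\gamma/2}$ or $\chi=1$. Up to that time, (12) and (13) give
$$\chi\le C(\log n)\lambda^{2-\gamma}/\beta\le C_\gamma(\log n)\lambda^{-\gamma}.$$
So the second stopping condition never occurs, and $\zeta\le n^{-c}$. Let $Z^\circ$ solve (14) with $E=0$, starting from $Z^0$.

*RDI.* Here $I-\kappa M\succeq\gamma I$. Thus $\|Z^\circ\|\le1/\gamma$, and $Z^\circ(t)\to(I-\kappa M)^{-1}Z^0$. The distance $\Delta=\|Z-Z^\circ\|$ satisfies
$$\dot\Delta\le-\gamma\lambda^2\Delta+Cn^{-c}\lambda^2(\Delta+2/\gamma),$$
so $\Delta\le C_\gamma n^{-c}$ at all times.

*AUX.* Here $Z^\circ=e^{k(t)M}Z^0$, where $k(t)=\kappa(1-\omega(t))$. The quantity $\Delta=e^{-k}\|Z-Z^\circ\|$ satisfies $\dot\Delta\le Cn^{-c}\beta(\Delta+2)$. Up to time $t_2=\lambda^{-2}\log n$, this gives $\Delta=O(n^{-c}\log^2n)$. After $t_2$, both $Z$ and $Z^\circ$ move by $o(1)$, the former by Lemma 4.1. Hence $\|Z-Z^\circ\|=o(e^\kappa)$ and $\|Z\|\le2\lambda^{1-\gamma}$ throughout.

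In both cases the first stopping condition never occurs either. The $\bar a$-component of $Z^\circ(\infty)$ is $Aa^0/\sqrt m$, and $\|q\|=o(\sqrt m)$. This proves the claim about $a$. Finally,
$$\mathcal R\le(\|\phi\|+\|g\|)/\sqrt n\le C\zeta.\qquad∎$$

### B.3 Proof of Theorem 6.1(ii)

We choose a small $\epsilon=\epsilon(\gamma)$, and then a small $\tau=\tau(\gamma)$. For use in Section B.4, we allow any $h\le\epsilon$ until the last step.

Let $Z^\infty=0$ for AUX. For RDI, let
$$Z^\infty=\frac{Z^+}{1-\kappa}+\frac{Z^-}{1+\kappa},$$
which has norm at most $1/\gamma$. Then $\tilde Z=Z-Z^\infty$ satisfies $\dot{\tilde Z}=(\omega\beta M-\mu)\tilde Z+E$. Let $P$ and $N$ be the norms of its components in the $+1$ eigenspace of $M$ and in the orthogonal complement. Initially,
$$N\le1/\sqrt2\le P\le2/\gamma.$$
Let $t_*$ be the first time at which
$$\chi=\epsilon^2,\qquad\text{or}\qquad\omega=\gamma/4,\qquad\text{or}\qquad P^2=\tau\beta.$$

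*Step 1: exponential growth.* On $[0,t_*]$, the rate $\nu=\omega\beta-\mu$ is at least $\gamma\beta/4$, and
$$\dot P\ge\nu P-\|E\|,\qquad\dot N\le\|E\|.$$
While $P\ge1/2$ and $N\le2P$, we have $\|Z\|+1\le7P/\gamma$. Since $\zeta\le3\epsilon$, a small enough $\epsilon$ makes $\|E\|\le\gamma\nu P/8$. Then $P$ and $P-N$ increase, so these two conditions persist. Thus, on $[0,t_*]$,
$$\dot P\ge(1-\gamma/8)\nu P\ge\gamma\beta P/8,\qquad\|a\|/\sqrt m\le\bar A:=C_\gamma P.\tag{15}$$
In particular $t_*$ is finite, $\bar A$ is increasing, and
$$\int_0^t\bar A^2\le\bar A(t)\int_0^t\bar A\le C_\gamma\tau.\tag{16}$$

*Step 2: the first stopping condition does not occur.* Let $\ell_k(t)=\int_0^t\bar A|R_k|$. The flow equations give $\|u_{\cdot k}\|\le\ell_k$. By (12), $|g_k|\le\bar A\ell_k$ and $|\hat g_k|\le2\bar A\ell_k$. Consequently,
$$\dot\ell_k\le n_k\bar A(1+|\hat\phi_k|)+2n_k\bar A^2\ell_k.$$
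Take $\tau$ small enough that (16) is at most $1/2$. Grönwall's inequality then gives
$$n_k|g_k(t)|\le\bar A(t)\int_0^t\bar A\;n_k^2e^{n_k}(1+|\hat\phi_k|)\,dt'.$$
We have $n_k^2e^{n_k}\le e^{3n_k}$. Take Euclidean norms over $k$, and use Lemma B.1(a), (13) and (16). The result is $\chi\le C_\gamma\tau$, which is below $\epsilon^2$ for small $\tau$.

*Step 3: the second stopping condition does not occur.* This concerns only AUX. If $\omega(t_*)=\gamma/4$, then (15) gives
$$\log P(t_*)\ge(1-3\gamma/8)\kappa-1.$$
On the other hand, $\kappa\ge(1+\gamma)\log\lambda$ implies
$$\log P(t_*)\le\tfrac12\log\beta\le(1-\gamma/2)\kappa+\tfrac12\log\kappa.$$
These are incompatible for large $n$. Hence $P(t_*)^2=\tau\beta$.

*Step 4: the noise stays fitted.* We have $\|\dot\theta\|\ge\sqrt m\,\dot P$ and $P(0)^2\le\tau\beta/2$. By (15),
$$\int_0^{t_*}\|\dot\theta\|^2\ge\frac{\gamma m\beta}8\int_0^{t_*}P\dot P\ge\frac{\gamma\tau m\beta^2}{32}=c_1n,\qquad c_1=\frac{\gamma\tau}{64}.$$
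For RDI, this gives $\|\tilde{\mathbf y}-\mathbf f\|\le(1-c_1)\sqrt n$ at all later times. For AUX, (2) gives the same bound on $\|s\|$. The average in (3) puts weight at least $\gamma/4$ on times after $t_*$. In both cases, with $c_2=\gamma c_1/4$, we get $\|\tilde{\mathbf y}-\mathbf f\|\le(1-c_2)\sqrt n$ for $t\ge t_*$. Therefore
$$\sum_i|f(x_i)|\ge\langle\tilde{\mathbf y},\mathbf f\rangle\ge c_2n,\qquad\|\mathbf f\|\le2\sqrt n.\tag{17}$$

*Step 5: test error.* Now let $h=0$. By (17) and Cauchy–Schwarz, at least $c_2^2n/16$ samples have $|f(x_i)|\ge c_2/2$. Since $\sum_kn_k^2\le Cn$, they occupy at least $c_2^4n/C$ distinct basis vectors. Each basis vector has probability $1/n$, so $\mathcal R\ge c(\gamma)$. ∎

### B.4 Proof of Theorem 6.2

Choose $p_0$ so that $h=1-2p\le\min\{\epsilon,c_2/4\}$. Then (17) holds. We show that the average prediction is close to $h$.

Let $\bar\sigma_i=\frac1m\sum_j\sigma(\langle w_j,x_i\rangle)$. Since $m\to\infty$, with probability tending to one we have $\|\bar\sigma-(2\pi)^{-1/2}\mathbf 1\|=o(\sqrt n)$ at initialization. By (4) and Lemma B.1(a), this remains true uniformly in time.

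The scalar $S=m^{-1/2}\sum_j(a_j-a_j^0)$ satisfies
$$\dot S=\langle r,\bar\sigma\rangle-\mu S,\qquad\lambda^2|S|\le\lambda\sqrt n=o(n).$$
For RDI, $\dot S$ is Lipschitz in time and square integrable, so it tends to zero. For AUX, integrate the equation, using $\|r(t)\|\le e^{-\lambda^2t}\sqrt n$ and $\tilde{\mathbf y}-\mathbf f(\infty)=\lambda^2\int_0^\infty r$. In both cases the trained network has $\langle\tilde{\mathbf y}-\mathbf f,\mathbf 1\rangle=o(n)$.

Thus $\sum_if(x_i)=hn+o(n)\le c_2n/2$ with probability tending to one. By (17), the negative parts of the values $f(x_i)$ sum to at least $c_2n/4$. So at least $c_2^2n/64$ samples receive a negative prediction. As in Step 5, they occupy a constant fraction of the basis vectors, all of which are misclassified. ∎

## C Early Stopping

Consider $\dot\theta=J^\top(\tilde{\mathbf y}-\mathbf f)$ on $[0,\lambda^{-2}]$. Since $\int\|\dot\theta\|^2\le n/2$, the bounds (4) hold.

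For Theorem 5.1(ii), take $s=\tilde{\mathbf y}-\mathbf f$, $G=\mathbf y-\mathbf f$ and $V=\frac12\|\theta-\theta^*\|^2$. Then (10) follows from (8), and $\dot V\le-\|G\|^2+C_2\mathcal E$ inside the ball, so (11) follows as before. Since $\dot Q=-2\|\dot\theta\|^2$, each doubling takes time at least $1/(C(1+\kappa)\lambda^2)$. Evaluating (10) and (11) at $t=\lambda^{-2}$ gives (9).

For Theorem 6.1, take $\omega=1$, $\mu=0$, $\hat f=f$ and $Z^\infty=0$. In Section B.2, use $k(t)=\beta t$. In Section B.3, replace the second stopping condition by $t=\lambda^{-2}$, and argue in Step 4 as for RDI. The other steps are unchanged.
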